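# HÖLDER EXPONENT 1/4 IS THE THRESHOLD FOR DISTRIBUTED ESTIMATION WITH LOCAL AVERAGING AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the Lipschitz condition on the individual nodes can be weakened in the decentralized Robbins-Monro algorithm. We assume i.i.d. doubly stochastic gossip, nondegenerate Gaussian noise, steps $\gamma_n\propto n^{-a}$ with $1/2<a\le1$, and a Lipschitz mean field from which the local fields deviate by bounded $\alpha$-Hölder functions, $0<\alpha<1$. Let $\beta=\min\{2\alpha,(1+\alpha)/2\}$. Under a standard Lyapunov condition, almost sure convergence is guaranteed if and only if $a(1+\beta)>1$. For gradient mean fields, the exact condition is $a(1+4\alpha)>1$. For strongly monotone mean fields, with a large enough gain when $a=1$, the centralized limit law is guaranteed if and only if $\alpha>1/4$. The counterexamples use four nodes and one nonsymmetric gossip matrix. Those for the last two statements are Maximum Likelihood problems.

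## 1. INTRODUCTION

A sensor network is often asked to find a root of a mean field $h=\frac1N\sum_i h_i$ when node $i$ only has noisy access to its own field $h_i$. In Maximum Likelihood (ML) estimation, $h=-\nabla V/N$, where $V$ is a Kullback-Leibler (KL) divergence. A simple method alternates local Robbins-Monro steps with local averaging of the estimates.

Bianchi, Fort, Hachem and Jakubowicz [2] gave conditions for this method to converge without projection, and concluded that the decentralized and centralized ML estimators share their limit points. Proofs appear in [1], along with a central limit theorem having the centralized covariance. Among their regularity hypotheses, only the Lipschitz bounds in Assumption A4 of [2] have no centralized counterpart. When $h$ is Lipschitz, these bounds force every $h_i$ to be Lipschitz.

This requirement remains standard, see e.g. [6]. Hong, Zeng, Zhang and Sun [5] showed that it cannot simply be deleted: many decentralized methods can diverge when only the sum has a Lipschitz gradient. Lei and Chen [9] allow continuous $h_i$, but they add expanding truncations and exchange truncation counters. For the unmodified algorithm with $\alpha$-Hölder local fields, the usual argument bounds the disagreement by $\gamma_n$, and hence the bias by $\gamma_n^\alpha$. It needs $\alpha\ge1/2$ to cover all steps $n^{-a}$, $1/2<a\le 1$, in ML estimation, and $\alpha>1/2$ to recover the centralized limit law.

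We find the exact thresholds when the noise is nondegenerate Gaussian, $h$ is Lipschitz and the deviations $h_i-h$ are bounded. First, the effective bias is only $\gamma_n^\beta$, with $\beta=\min\{2\alpha,(1+\alpha)/2\}$, so both thresholds drop from $1/2$ to $1/4$. Second, they drop no further. For each $\alpha<1/4$ there are square-summable steps and an ML problem with KL divergence $c_0+c_1\log(1+\theta^2)$ such that the network, started at the optimum, escapes to infinity with positive probability. At $\alpha=1/4$, the centralized limit law can fail for a quadratic KL divergence. Finally, for general Lyapunov functions, no exponent $\alpha<1$ covers all $a\in(1/2,1]$.

The upper bound is an instance of regularization by noise [4]. Its proof adapts the dyadic argument behind Lê's stochastic sewing lemma [8]. The exponent $(1+\alpha)/2$ is familiar from the Euler scheme for SDEs with Hölder drift [3]. The exponent $2\alpha$, which produces the threshold $1/4$, comes from an interaction between two rough fields through the gossip step. That rapid oscillations in quadrature can create a drift is classical [7], as is the rectification of noise by ratchets [10].

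Section 2 sets up the model. Section 3 proves the upper bounds, and Section 4 constructs the counterexamples. Section 5 realizes them as ML problems.

## 2. ALGORITHM AND ASSUMPTIONS

### 2.1. Algorithm

Node $i\in\{1,\dots,N\}$ holds an estimate $\theta_{n,i}\in\mathbb R^d$, with a deterministic initial value.

`[Local step]` $\quad\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nH_i(\theta_{n-1,i};X_{n,i})$.

`[Gossip step]` $\quad\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}$.

Stacking the nodes gives

$$\boldsymbol\theta_n=(W_n\otimes I_d)\big(\boldsymbol\theta_{n-1}+\gamma_nH(\boldsymbol\theta_{n-1};X_n)\big).\tag{1}$$

### 2.2. Model Assumptions

Fix $\alpha\in(0,1)$.

**B1** The matrices $W_n$ are i.i.d., nonnegative, doubly stochastic and independent of $(X_n)$. The spectral norm $\rho$ of $\mathbb E[W_1^T(I_N-\mathbb 1\mathbb 1^T/N)W_1]$ is less than one.

**B2** $\gamma_n=\gamma_\star n^{-a}$, with $\gamma_\star>0$ and $a\in(1/2,1]$.

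**B3** a) The vectors $X_n$ are i.i.d. centered Gaussian with nonsingular covariance, and
$$H_i(\theta;x)=h(\theta)+g_i(\theta)+\sigma_i(\theta)x,\qquad \textstyle\sum_ig_i=0 .$$
b) The mean field $h$ is Lipschitz.

c) The functions $g_i$ and $\sigma_i$ are bounded and $\alpha$-Hölder, and $\sigma_i\sigma_i^T$ is uniformly positive definite.

**B4** There is $V:\mathbb R^d\to\mathbb R^+$, with Lipschitz gradient and compact sublevel sets, such that $\nabla V^Th\le0$ and $|h|^2\le C(1+V)$.

The connectivity condition in **B1** is that of [1]. It holds for pairwise gossip on a connected graph. The condition on $\mathbb E W_1$ printed in [2] would also admit uniformly random permutations, which never average.

The mean field may be unbounded, and the nodes may have correlated noises. However, **B3** restricts the noise law and the size of $g_i$, so our upper bounds complement those of [1, 2] without containing them. Our counterexamples satisfy every hypothesis of [2] except the two Lipschitz inequalities of A4.

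## 3. CONVERGENCE ANALYSIS

### 3.1. Notations

Let $J=(\mathbb 1\mathbb 1^T/N)\otimes I_d$, $J^\perp=I-J$ and $\langle\boldsymbol\theta\rangle=\frac1N\sum_i\theta_i$. Put
$$x_n=\langle\boldsymbol\theta_n\rangle,\qquad \mathcal L=\{\nabla V^Th=0\},\qquad\beta=\min\{2\alpha,(1+\alpha)/2\}.$$
The *centralized algorithm* is $y_n=y_{n-1}+\gamma_n\langle H(\mathbb 1\otimes y_{n-1};X_n)\rangle$, with $y_0=x_0$.

We write $\mathcal F_n=\sigma(W_{1:n},X_{1:n})$, and $\|\cdot\|_p$ for the $L^p$ norm, $2\le p<\infty$. Constants hidden in $\lesssim$ may depend on the model and on $p$, but not on time indices.

Let $G(\boldsymbol\theta)=\frac1N\sum_ig_i(\theta_i)$, and call $b_n=G(\boldsymbol\theta_n)$ the *bias*. Averaging (1) gives
$$x_{n+1}=x_n+\gamma_{n+1}\big(h(x_n)+b_n+O(|J^\perp\boldsymbol\theta_n|)+\xi_{n+1}\big),\tag{2}$$
where $\xi_{n+1}=\frac1N\sum_i\sigma_i(\theta_{n,i})X_{n+1,i}$ and the $O$-term is $\mathcal F_n$-measurable.

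### 3.2. Convergence result

Say that the algorithm *converges* if, w.p.1, $J^\perp\boldsymbol\theta_n\to0$ and $(x_n)$ is bounded and converges to a connected component of $\mathcal L$.

**Theorem 1** *Assume* **B1**–**B3**.

*(i) If* **B4** *holds and $a(1+\beta)>1$, the algorithm converges.*

*(ii) If* **B4** *holds with $h=-\nabla V/N$ and $a(1+4\alpha)>1$, the algorithm converges.*

*(iii) Suppose that $(\theta-\theta')^T(h(\theta)-h(\theta'))\le-\mu|\theta-\theta'|^2$ for some $\mu>0$ and all $\theta,\theta'$, and that $a<1$ or $\mu\gamma_\star\ge1$. Then $\|\boldsymbol\theta_n-\mathbb 1\otimes y_n\|_2\lesssim\gamma_n^\beta$.*

For $\alpha\ge1/4$, part (ii) covers every $a\in(1/2,1]$. For $\alpha>1/4$ we have $\beta>1/2$, so in (iii) each node inherits any limit law that the centralized algorithm has at scale $\sqrt{\gamma_n}$.

### 3.3. The accumulated bias

Put $\Phi_{k,j}=(W_k\cdots W_j)\otimes I_d$.

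**Lemma 1** *For every $p$, $\|\Phi_{k,j}-J\|_p\lesssim\rho^{(k-j+1)/p}$ and $\|J^\perp\boldsymbol\theta_n\|_p\lesssim\gamma_n$. Consequently, $\|b_n\|_p\lesssim\gamma_n^\alpha$.*

*Proof.* If $Jv=0$, then $|\Phi_{n,n}v|\le|v|$ and $\mathbb E|\Phi_{n,n}v|^2\le\rho|v|^2$. Hence $\mathbb E|\Phi_{n,n}v|^p\le\rho|v|^p$. Since $J$ commutes with $\Phi_{n,n}$, iteration gives the first bound.

Next, $|J^\perp H(\boldsymbol\theta;x)|\lesssim1+|J^\perp\boldsymbol\theta|+|x|$, so
$$\|J^\perp\boldsymbol\theta_n\|_p\le\rho^{1/p}\big((1+C\gamma_n)\|J^\perp\boldsymbol\theta_{n-1}\|_p+C\gamma_n\big).$$
This gives the second bound. The third follows because $G(J\boldsymbol\theta)=0$. ∎

The mean of $G$ under a Gaussian law depends only on the $N$ marginals. Describe them by $\pi=(\pi_1,\dots,\pi_N)$, where $\pi_i=(m_i,C_i)$ consists of a mean and a covariance, and denote the mean of $G$ by $F(\pi)$. For $\tau>0$, set
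$$|(m,C)|_\tau=\frac{|m|}\tau+\frac{|C|}{\tau^2},\qquad|\pi|_\tau=\max_i|\pi_i|_\tau,\qquad\operatorname{osc}(\pi)=\max_i|\pi_i-\pi_1|_\tau .$$

**Lemma 2** *If all covariances in $\pi$ and $\pi'$ are at least $\tau^2I_d$, then, uniformly in $\tau$,*
$$|F(\pi)|\lesssim\tau^\alpha\operatorname{osc}(\pi),\qquad|F(\pi)-F(\pi')|\lesssim\tau^\alpha\big(\operatorname{osc}(\pi-\pi')+\operatorname{osc}(\pi)\,|\pi-\pi'|_\tau\big).$$

*Proof.* Let $\Psi_i(m,C)=\int g_i\,d\mathcal N(m,C)$. Derivatives of a Gaussian density integrate to zero, so $|\nabla_m^j\Psi_i(m,\tau^2I)|\lesssim\tau^{\alpha-j}$ for $1\le j\le4$. A further convolution extends this bound to $C\succeq\tau^2I$.

Since $\partial_C\Psi_i=\frac12\nabla_m^2\Psi_i$, the first two differentials of $\Psi_i$ are $O(\tau^\alpha)$ for the norm $|\cdot|_\tau$ on this convex set. As $\sum_i\Psi_i=0$,
$$F(\pi)=\frac1N\sum_i\int_0^1d\Psi_i\big(\pi_1+t(\pi_i-\pi_1)\big)[\pi_i-\pi_1]\,dt .$$
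Both bounds follow from this formula. ∎

Call $(n,K)$ *admissible* if $1\le K\le n^a/4$. Let $S_p(n,K)$ be the supremum of $\|\sum_{k=n}^{n+K-1}w_kb_k\|_p$ over deterministic weights $|w_k|\le1$.

**Proposition 1** *For every $p$ and all admissible $(n,K)$,*
$$S_p(n,K)\lesssim\gamma_n^\alpha K^{(1+\alpha)/2}+\gamma_n^{2\alpha}K .$$

*Proof.* Write $\gamma=\gamma_n$ and $\varepsilon=\gamma^\alpha$. All time indices below lie in $[n-K,n+K]$. Thus all steps are comparable to $\gamma$, and $\gamma K\lesssim1$. Let $\mathbb E_s$ denote conditional expectation given $X_{1:s}$ and the entire sequence $(W_j)$.

*Step 1: frozen processes.* Starting from $z^s_s=x_s$ and $\boldsymbol\theta^s_s=\boldsymbol\theta_s$, define for $j>s$
$$z^s_j=z^s_{j-1}+\gamma_jh(z^s_{j-1}),\qquad\boldsymbol\theta^s_j=\Phi_{j,j}\big(\boldsymbol\theta^s_{j-1}+\gamma_jH(\mathbb 1\otimes z^s_{j-1};X_j)\big).$$
For $n\le k<n+K$ and $1\le L\le K$, put $b_{k,L}=\mathbb E_{k-L}\,G(\boldsymbol\theta_k^{k-L})$.

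Let $g(z)$ be the stack of the $g_i(z)$, so that $Jg(z)=0$. Let $\Gamma(z)$ be the covariance of $H(\mathbb 1\otimes z;X_1)$. It is bounded, $\alpha$-Hölder and uniformly positive definite.

Let $t=k-L$ and $s\le t$. Under $\mathbb E_t$, the vector $\boldsymbol\theta^s_k$ is Gaussian, with mean and covariance
$$\Phi_{k,t+1}\boldsymbol\theta^s_t+\sum_{j=t+1}^k\gamma_j\big(\mathbb 1\otimes h(z^s_{j-1})+(\Phi_{k,j}-J)g(z^s_{j-1})\big),\qquad\sum_{j=t+1}^k\gamma_j^2\,\Phi_{k,j}\Gamma(z^s_{j-1})\Phi_{k,j}^T.\tag{3}$$
Call its marginals $\pi^s$. Rows of stochastic matrices have squared norm at least $1/N$, so Lemma 2 applies with $\tau$ a small fixed multiple of $\gamma\sqrt L$. Note that $\tau\lesssim1$.

If each $\Phi$ in (3) is replaced by $J$, all marginals coincide. Lemma 1 therefore gives
$$\|\operatorname{osc}(\pi^t)\|_p\lesssim\gamma/\tau+\gamma^2/\tau^2\lesssim L^{-1/2}.$$
Since $b_{k,L}=F(\pi^t)$,
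$$\|b_{k,L}\|_p\lesssim\varepsilon L^{(\alpha-1)/2}.\tag{4}$$

For $L=1$, the true iterate $\boldsymbol\theta_k$ is also Gaussian under $\mathbb E_t$. Its marginals differ from $\pi^t$ by $O(|J^\perp\boldsymbol\theta_t|^\alpha+|J^\perp\boldsymbol\theta_t|)$ in the norm $|\cdot|_\tau$. By Lemmas 1 and 2,
$$\|\mathbb E_{k-1}b_k-b_{k,1}\|_p\lesssim\varepsilon^2.\tag{5}$$

*Step 2: consecutive scales.* Let $2L\le K$, $t=k-L$ and $s=k-2L$. The pair $(s,L)$ is admissible, because $s\ge3n/4$ and $L\le n^a/8$. Put
$$S=S_{4p}(s,L),\qquad\Lambda=1+S/\sqrt L,\qquad\delta=\varepsilon L^{\alpha/2}+\gamma L+S/\sqrt L .$$
We claim that
$$\|\mathbb E_sb_{k,L}-b_{k,2L}\|_p\lesssim\varepsilon L^{(\alpha-1)/2}\,\delta.\tag{6}$$

By (2), Lemma 1 and the inequalities of Burkholder and Gronwall,
$$\|\boldsymbol\theta_j-\mathbb 1\otimes z^s_j\|_{4p}\lesssim\gamma\sqrt L+\gamma S\lesssim\tau\Lambda\qquad(s\le j\le t).$$
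Gronwall's inequality then gives $\|z^t_j-z^s_j\|_{4p}\lesssim\tau\Lambda$ for $t\le j\le k$. At these pairs of arguments, the values of $h$ differ by $O(\tau\Lambda)$ in $L^{4p}$, and those of $g_i$, $\sigma_i$ and $\Gamma$ differ by $O(\tau^\alpha\Lambda)$. Moreover,
$$\tau\Lambda\lesssim\tau^\alpha\Lambda\lesssim\delta,\qquad\gamma L\Lambda\lesssim\delta .$$

Consider
$$\Delta=\boldsymbol\theta_t-\boldsymbol\theta^s_t=\sum_{j=s+1}^t\gamma_j\Phi_{t,j}\big(H(\boldsymbol\theta_{j-1};X_j)-H(\mathbb 1\otimes z^s_{j-1};X_j)\big).$$
Lemma 1 and the Cauchy-Schwarz inequality give $\|J^\perp\Delta\|_{2p}\lesssim\gamma\delta$. The average $\langle\Delta\rangle$ is the sum of $\sum_j\gamma_jb_{j-1}$, a weighted sum of differences of $h$, and a martingale. Hence
$$\|\langle\Delta\rangle\|_{2p}\lesssim\gamma S+\gamma L\,\tau\Lambda+\gamma\sqrt L\,\delta\lesssim\tau\delta .$$

Now subtract the expressions (3) for the freezing times $t$ and $s$. In $L^{2p}$, the difference of the means is $O(\tau\delta)$, and it varies across nodes by $O(\gamma\delta)$. The difference of the marginal covariances is $O(\gamma^2L\delta)$, and it varies across nodes by $O(\gamma^2\delta)$. Thus
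$$\big\||\pi^t-\pi^s|_\tau\big\|_{2p}\lesssim\delta,\qquad\|\operatorname{osc}(\pi^t-\pi^s)\|_{2p}\lesssim\delta L^{-1/2}.$$
Since $\mathbb E_sb_{k,L}-b_{k,2L}=\mathbb E_s[F(\pi^t)-F(\pi^s)]$, Lemma 2 proves (6).

*Step 3: summation.* Let $K'$ be the largest power of two not exceeding $K$, and let $L$ range over the powers of two less than $K'$. Then
$$\begin{aligned}b_k={}&(b_k-\mathbb E_{k-1}b_k)+(\mathbb E_{k-1}b_k-b_{k,1})+b_{k,K'}\\&+\sum_L(b_{k,L}-\mathbb E_{k-2L}b_{k,L})+\sum_L(\mathbb E_{k-2L}b_{k,L}-b_{k,2L}).\end{aligned}$$
Multiply by $w_k$ and sum over $k$. By Burkholder's inequality, (5) and (4), the first three terms contribute $O(\varepsilon\sqrt K)$, $O(\varepsilon^2K)$ and $O(\varepsilon K^{(1+\alpha)/2})$.

For fixed $L$, the terms $b_{k,L}-\mathbb E_{k-2L}b_{k,L}$ are martingale differences along each residue class of $k$ modulo $L$. By (4), their contribution is at most of order
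$$L\sqrt{K/L}\;\varepsilon L^{(\alpha-1)/2}=\varepsilon\sqrt K\,L^{\alpha/2}.$$
The sum of these bounds over $L$ is $O(\varepsilon K^{(1+\alpha)/2})$.

For the last sum, use (6), the bound $\gamma K\lesssim1$, and
$$\varepsilon^2\sum_LL^{\alpha-1/2}\lesssim\varepsilon^2+\varepsilon K^{(\alpha-1)/2}.\tag{7}$$
Inequality (7) is immediate for $\alpha<1/2$. For $\alpha\ge1/2$, it follows from $\varepsilon K^{\alpha/2}\log(2K)\lesssim1$. We obtain
$$S_p(n,K)\lesssim\varepsilon K^{(1+\alpha)/2}+\varepsilon^2K+\varepsilon K\sum_LL^{\alpha/2-1}\max_kS_{4p}(k-2L,L).\tag{8}$$

Insert in (8) the bound $S_{4p}(k-2L,L)\lesssim\varepsilon L$ from Lemma 1. For all $p$ and all admissible pairs, this gives
$$S_p(n,K)\lesssim\varepsilon K^{(1+\alpha)/2}+\varepsilon^2K^{1+\alpha/2}.$$
Insert this improved bound in (8). The last term of (8) becomes $O(\varepsilon^2K\sum_LL^{\alpha-1/2}+\varepsilon^3K^{1+\alpha})$. We conclude by (7) and $\varepsilon K^\alpha\lesssim1$. ∎

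### 3.4. Proof of Theorem 1

We absorb the bias into a small change of variable. Let $\nu=16/\gamma_\star$, choose $n_0$ with $n_0^a\ge16$, and define
$$q_{n_0}=0,\qquad q_{n+1}=(1-\nu\gamma_{n+1})q_n+\gamma_{n+1}b_n .$$
For $K=\lfloor n^a/4\rfloor$, we have $\nu\sum_{j=n+1}^{n+K}\gamma_j\ge1$. Proposition 1 gives
$$\|q_{n+K}\|_p\le\tfrac12\|q_n\|_p+C\gamma_n^\beta,\qquad\max_{j\le K}\|q_{n+j}\|_p\le\|q_n\|_p+C\gamma_n^\beta .$$
Since $\gamma_n/\gamma_{n+K}\le5/4$, it follows that $\|q_n\|_p\lesssim\gamma_n^\beta$. By (2), the sequence $\tilde x_n=x_n-q_n$ satisfies
$$\tilde x_{n+1}=\tilde x_n+\gamma_{n+1}\big(h(\tilde x_n)+r_n+\xi_{n+1}\big),\qquad\|r_n\|_p\lesssim\gamma_n^\beta,\tag{9}$$
where $r_n$ is $\mathcal F_n$-measurable. Taking $p$ large, the Borel-Cantelli lemma shows that $q_n$, $r_n$ and $J^\perp\boldsymbol\theta_n$ tend to zero w.p.1.

*Parts (i) and (ii).* With $V$, $\nabla V$ and $h$ evaluated at $\tilde x_n$,
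$$\mathbb E[V(\tilde x_{n+1})|\mathcal F_n]\le V+\gamma_{n+1}\nabla V^Th+\gamma_{n+1}|\nabla V||r_n|+C\gamma_n^2(1+V+|r_n|^2).$$
In case (i), $\sum\gamma_n|r_n|<\infty$ w.p.1. We use $|\nabla V|\lesssim1+V$, which holds for any nonnegative function with Lipschitz gradient.

In case (ii), $a(1+2\beta)>1$, because $a(2+\alpha)>1$ automatically. Hence $\sum\gamma_n|r_n|^2<\infty$ w.p.1, and we use
$$|\nabla V||r_n|\le\tfrac12|\nabla V^Th|+\tfrac N2|r_n|^2 .$$

The Robbins-Siegmund theorem [11] concerns nonnegative adapted sequences with $\mathbb E[Y_{n+1}|\mathcal F_n]\le(1+A_n)Y_n+B_n-C_n$. It states that if $\sum(A_n+B_n)<\infty$ w.p.1, then $Y_n$ converges and $\sum C_n<\infty$ w.p.1. In both cases, we deduce that $(\tilde x_n)$ is bounded and
$$\sum_n\gamma_{n+1}|\nabla V^Th|(\tilde x_n)<\infty.\tag{10}$$

The series $\sum\gamma_n\xi_n$ converges w.p.1. So, along almost every path, $|\tilde x_k-\tilde x_n|\le C\sum_{n<j\le k}\gamma_j+o(1)$, uniformly in $k\ge n$. Suppose a cluster point lay outside $\mathcal L$, and take a ball around it on which $|\nabla V^Th|$ is bounded away from zero. After each late visit near its center, the path would stay in the ball during steps of total size bounded below. This contradicts (10). Finally, the cluster set is connected because the sequence is bounded and its increments vanish.

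*Part (iii).* Let $v_n=\mathbb E|\tilde x_n-y_n|^2$. By (9) and the Hölder continuity of the $\sigma_i$,
$$v_{n+1}\le(1-2\mu\gamma_{n+1}+C\gamma_n^2)v_n+C\gamma_n^{1+\beta}\sqrt{v_n}+C\gamma_n^{2+2\beta}+C\gamma_n^2(\sqrt{v_n}+\gamma_n^\beta)^{2\alpha}.$$
Apply Young's inequality, noting that $1/(1-\alpha)\ge2\beta$. For any $\mu'<\mu$ and large $n$,
$$v_{n+1}\le(1-2\mu'\gamma_{n+1})v_n+C\gamma_n^{1+2\beta}.$$
Take $\mu'>0$, with $\mu'\gamma_\star>\beta$ if $a=1$. Induction gives $v_n\lesssim\gamma_n^{2\beta}$. The bounds on $q_n$ and $J^\perp\boldsymbol\theta_n$ finish the proof. ∎

## 4. LOWER BOUNDS

**Theorem 2** *Let $(\gamma_n)$ satisfy* **B2** *with $a(1+\beta)\le1$. There is a model satisfying* **B1**–**B4**, *with $N=4$, $d\le2$, $V=|\theta|^2/2$, $\mathcal L=\{0\}$ and $\boldsymbol\theta_0=0$, such that $|x_n|\to\infty$ with positive probability.*

### 4.1. A four-node network

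Let $\mathbf e=(1,1,-1,-1)^T$ and $\tilde{\mathbf e}=(1,-1,1,-1)^T$. All our examples use $\boldsymbol\theta_0=0$ and
$$W_n=\tfrac14\mathbb 1\mathbb 1^T+\tfrac18\mathbf e\tilde{\mathbf e}^T,\qquad g_i=\mathbf e_iP+2\tilde{\mathbf e}_iQ,\tag{11}$$
where $P$ and $Q$ are bounded and $\alpha$-Hölder. The entries of $W_n$ are $1/8$ and $3/8$, and **B1** holds with $\rho=1/4$. We take $X_n$ standard Gaussian and $\sigma_i\sigma_i^T=4I_d$, for instance $\sigma_i=2I_d$.

The entries of $\tilde{\mathbf e}$ sum to zero on each of $\{1,2\}$ and $\{3,4\}$. Substitution in (1) therefore gives $\theta_{n,i}=x_n+\mathbf e_iu_n$, where
$$x_{n+1}=x_n+\gamma_{n+1}(\bar h_n+b_n+\zeta_{n+1}),\qquad u_{n+1}=\gamma_{n+1}(\bar Q_n+\eta_{n+1}).\tag{12}$$
Here $\bar h_n$ and $\bar Q_n$ are the averages of $h$ and $Q$ over the two points $x_n\pm u_n$, and
$$b_n=\tfrac12\big(P(x_n+u_n)-P(x_n-u_n)\big).$$
The noises $\zeta_{n+1}\sim\mathcal N(0,I_d)$ and $\eta_{n+1}\sim\mathcal N(0,I_d/4)$ are independent of each other and of $\mathcal F_n$.

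Thus $Q$ creates a disagreement, which the slope of $P$ converts into motion of the average. We shall put $Q$ in phase with that slope.

### 4.2. Oscillating local fields

Let $d=1$, $\alpha<1/2$ and $c\in(0,1]$. We use three choices of a wavelength $\lambda$, a mean field $h$ and a moving level $\ell_n$.

| | $\lambda(x)$ | $h(x)$ | $\ell_n$ |
|---|---|---|---|
| I | $\min\{1,\gamma_\star e^{-ax/c}\}$ | $-xe^{-x^2}$ | $c\log n$ |
| II | $(c/\max\{x,c\})^{1/(2\alpha)}$ | $-c^2x/(1+x^2)$ | $c\gamma_n^{-2\alpha}$ |
| III | $\min\{1,(x_+/c)^{1/(2\alpha)}\}$ | $-x$ | $c\gamma_n^{2\alpha}$ |

In each case $\lambda$ is monotone and Lipschitz, $|\lambda'|\lesssim\lambda^{1-2\alpha}$ a.e., and $\lambda(\ell_n)=\gamma_n$ for large $n$. Moreover, $|h|\le c\lambda^{2\alpha}$ wherever $\lambda$ is positive and small enough.

Let $\varphi$ be a primitive of $1/\lambda$ on $\{\lambda>0\}$, and set
$$P=\lambda^\alpha\sin\varphi,\qquad Q=\lambda^\alpha\cos\varphi,$$
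with $P=Q=0$ where $\lambda=0$.

These functions are $\alpha$-Hölder. Indeed, let $C\ge1$ be a Lipschitz constant of $\lambda$. If $\lambda(x)\le2C|x-y|$, their values at $x$ and $y$ are $O(|x-y|^\alpha)$. Otherwise $|\varphi(x)-\varphi(y)|\le2|x-y|/\lambda(x)\le1$. Then $\lambda(x)^\alpha|\varphi(x)-\varphi(y)|\le(2|x-y|)^\alpha$, and $\lambda^\alpha$ is itself $\alpha$-Hölder.

Put $D_n=\mathbb E[b_{n+2}|\mathcal F_n]$ and $\kappa=1/250$.

**Lemma 3** *For all large $n$, $D_n\ge\kappa\gamma_n^{2\alpha}$ whenever $\lambda(x_n)\in[\gamma_n/2,2\gamma_n]$ and $|u_n|\le\sqrt{\gamma_n}$.*

*Proof.* The variable $D_n$ is a deterministic function of $(n,x_n,u_n)$. Suppose the claim fails along a sequence of deterministic states. After extraction, $\gamma_n/\lambda(x_n)\to\omega\in[1/2,2]$ and $\varphi(x_n)\to\varphi_0$ modulo $2\pi$.

The bound on $\lambda'$ implies that $\lambda(x_n+\gamma_nt)/\gamma_n\to1/\omega$, locally uniformly in $t$. Hence, locally uniformly,
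$$\begin{aligned}P_n(t)&:=\gamma_n^{-\alpha}P(x_n+\gamma_nt)\to\omega^{-\alpha}\sin(\varphi_0+\omega t),\\Q_n(t)&:=\gamma_n^{-\alpha}Q(x_n+\gamma_nt)\to\omega^{-\alpha}\cos(\varphi_0+\omega t).\end{aligned}$$
These functions have uniformly bounded Hölder constants.

Realize $(\zeta_{n+1},\eta_{n+1})$ as one fixed pair $(\zeta,\eta)$. Since $\bar h_n$, $b_n$ and $\bar Q_n$ tend to zero, (12) gives $(x_{n+1}-x_n)/\gamma_n\to\zeta$ and $u_{n+1}/\gamma_n\to\eta$. In particular, $\bar h_{n+1}$ and $b_{n+1}$ tend to zero. A second use of (12) gives
$$x_{n+2}\pm u_{n+2}=x_n+\gamma_n(T_n\pm U_n)+\gamma_{n+2}(\zeta_{n+2}\pm\eta_{n+2}),$$
where $T_n$ and $U_n=(\gamma_{n+2}/\gamma_n)\bar Q_{n+1}$ are functions of $(\zeta,\eta)$. They satisfy
$$T_n\to\zeta,\qquad\gamma_n^{-\alpha}U_n\to\omega^{-\alpha}\cos(\varphi_0+\omega\zeta)\cos(\omega\eta),\qquad\gamma_n^{-\alpha}|U_n|\lesssim1+|\zeta|+|\eta| .$$

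Both variables $\zeta_{n+2}\pm\eta_{n+2}$ have law $\mathcal N(0,5/4)$. Let $\tilde P_n$ be the convolution of $P_n$ with $\mathcal N(0,\frac54\gamma_{n+2}^2/\gamma_n^2)$. Then
$$D_n=\tfrac12\gamma_n^\alpha\,\mathbb E\big[\tilde P_n(T_n+U_n)-\tilde P_n(T_n-U_n)\big].$$
The derivatives $\tilde P_n'$ are uniformly bounded, and they converge locally uniformly to $\omega^{1-\alpha}e^{-5\omega^2/8}\cos(\varphi_0+\omega t)$. By the mean value theorem and dominated convergence,
$$\begin{aligned}\gamma_n^{-2\alpha}D_n&\to\omega^{1-2\alpha}e^{-5\omega^2/8}\,\mathbb E\cos(\omega\eta)\;\mathbb E\cos^2(\varphi_0+\omega\zeta)\\&=\tfrac12\omega^{1-2\alpha}e^{-3\omega^2/4}\big(1+e^{-2\omega^2}\cos2\varphi_0\big).\end{aligned}$$
This limit is at least $\frac14e^{-3}(1-e^{-1/2})>\kappa$, a contradiction. ∎

To use this delayed drift, put
$$\hat x_n=x_n+\gamma_{n+1}b_n+\gamma_{n+2}\mathbb E[b_{n+1}|\mathcal F_n].$$
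Then $|\hat x_n-x_n|\le2\gamma_n$, and
$$\hat x_{n+1}-\hat x_n=\gamma_{n+1}\bar h_n+\gamma_{n+3}D_n+\gamma_{n+1}(\zeta_{n+1}+\chi_{n+1}),\tag{13}$$
where
$$\gamma_{n+1}\chi_{n+1}=\gamma_{n+2}\big(b_{n+1}-\mathbb E[b_{n+1}|\mathcal F_n]\big)+\gamma_{n+3}\big(\mathbb E[b_{n+2}|\mathcal F_{n+1}]-D_n\big).$$
The $\chi_n$ are bounded martingale differences. By Lemma 1, they tend to zero in every $L^p$.

**Lemma 4** *Assume $a(1+2\alpha)\le1$ in case I, $a(1+4\alpha)\le1$ in case II, and $\alpha<1/4$ in case III. If $c$ is small enough, then with positive probability $x_n\ge\ell_n/2$ for all large $n$.*

*Proof.* Let $\delta_n=\gamma_n^{1-2\alpha}\log^3n$. In all three cases, $\delta_n\to0$, $\delta_n=o(\ell_n)$ and $4a\alpha<1$. The increment $\ell_{n+1}-\ell_n$ is at most $c/n$, $\ell_n/n$ and $0$, respectively. Hence we can choose $c\le\kappa/16$ so that, for large $n$,
$$\lambda\in[\gamma_n/2,2\gamma_n]\ \text{ on }[\ell_n-\delta_n,\ell_n],\qquad\ell_{n+1}-\ell_n\le\tfrac\kappa8\gamma_n^{1+2\alpha}.\tag{14}$$
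Since $4a\alpha<1$, we also have $n\gamma_n^{1+2\alpha}/\delta_n\to\infty$.

Fix a large $n_0$. Consider the event that, for all $n_0\le m<n\le2m$,
$$|\zeta_n|+|\eta_n|\le\log n,\qquad\Big|\sum_{k=m+1}^n\gamma_k(\zeta_k+\chi_k)\Big|\le\gamma_n\sqrt{n-m}\,\log n .$$
By Gaussian tail bounds, Azuma's inequality and a union bound, its conditional probability given $\mathcal F_{n_0}$ is at least $1/2$. The event $\{x_{n_0}\ge\ell_{n_0},\,|u_{n_0}|\le\gamma_{n_0}\}$ has positive probability, since the noise in (12) is nondegenerate. We work on the intersection, where $|u_n|\lesssim\gamma_n\log n$ for $n\ge n_0$.

Suppose that $n>n_0$ is the first time with $x_n<\ell_n-\delta_n$. Let $j\in[n_0,n)$ be the last earlier time with $x_j\ge\ell_j$. The map $x\mapsto x+\gamma_{j+1}h(x)$ is increasing, so
$$x_{j+1}-\ell_{j+1}\ge-C\gamma_j\log j.\tag{15}$$

Put $m=\max\{j+1,\lceil n/2\rceil\}$ and $K=n-m$. For $m\le k<n$, we have $x_k\in[\ell_k-\delta_k,\ell_k]$, and so $|\bar h_k|\le(2c+o(1))\gamma_k^{2\alpha}$. By (14) and Lemma 3,
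$$\gamma_{k+1}\bar h_k+\gamma_{k+3}D_k-(\ell_{k+1}-\ell_k)\ge\tfrac\kappa2\gamma_k^{1+2\alpha}.$$
Sum (13), and use
$$\gamma_n\sqrt K\log n\le\tfrac\kappa4K\gamma_n^{1+2\alpha}+\kappa^{-1}\gamma_n^{1-2\alpha}\log^2n .$$
This gives
$$x_n-\ell_n\ge x_m-\ell_m+\tfrac\kappa4K\gamma_n^{1+2\alpha}-o(\delta_n).$$

If $m=j+1$, then $x_m-\ell_m\ge-o(\delta_n)$ by (15). Otherwise, $x_m-\ell_m\ge-2\delta_n$ and $K\ge n/2-1$, so the term $K\gamma_n^{1+2\alpha}$ dominates. For $n_0$ large, both cases contradict $x_n<\ell_n-\delta_n$. Thus $x_n\ge\ell_n-\delta_n$ for all $n\ge n_0$. ∎

### 4.3. Proof of Theorem 2

If $a(1+2\alpha)\le1$, then $\alpha<1/2$, and case I of Lemma 4 proves the theorem.

Otherwise $a(3+\alpha)/2\le1$, so that $a<1$ and $\sum\gamma_n^{(3+\alpha)/2}=\infty$. Take $d=2$, and mark second coordinates with a prime. In (11), choose
$$h(x,x')=(h_0(x),-x'),\qquad P(x,x')=(P_0(x'),0),\qquad Q=(0,1),$$
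where $P_0(t)=\operatorname{sign}(t)\min\{1,|t|^\alpha\}$. The function $h_0$ will be bounded and Lipschitz, with $xh_0(x)<0$ for $x\ne0$. Then **B3** and **B4** hold, with $V=|\theta|^2/2$ and $\mathcal L=\{0\}$.

Unprimed letters now denote first coordinates. By (12),
$$u_n=\gamma_n\eta_n,\qquad u_n'=\gamma_n(1+\eta_n'),\qquad x_n'=(1-\gamma_n)x_{n-1}'+\gamma_n\zeta_n' .$$
In particular, $\mathbb E|x_n'|^2\lesssim\gamma_n$. The bias $b_n$ depends only on the primed noises, and
$$\mathbb E[b_n|\mathcal F_{n-1}]=\frac12\int\big(P_0(t+\gamma_n)-P_0(t-\gamma_n)\big)\,\mathcal N\big((1-\gamma_n)x'_{n-1},\tfrac54\gamma_n^2\big)(dt)\ \ge0 .$$
On $[-(R+1)\sqrt{\gamma_n},(R+1)\sqrt{\gamma_n}]$, the slope of $P_0$ is at least $\alpha((R+1)\sqrt{\gamma_n})^{\alpha-1}$ for large $n$. Hence, for some $c_R>0$,
$$\mathbb E[b_n|\mathcal F_{n-1}]\ge c_R\gamma_n^{(1+\alpha)/2}\quad\text{on }\{|x'_{n-1}|\le R\sqrt{\gamma_n}\}.$$
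This event has probability at least $1-C/R^2$.

It follows that $\sum\gamma_{n+1}\mathbb E[b_n|\mathcal F_{n-1}]=\infty$ w.p.1. Indeed, suppose the sum were bounded on an event $E$ of positive probability. Choose $R$ with $C/R^2\le\mathbb P(E)/2$. Integrating the sum over $E$ would then give an infinite value.

The remaining martingale terms converge, because $\sum\gamma_n^2<\infty$. Therefore
$$Z_n:=\sum_{k=1}^{n-1}\gamma_{k+1}(b_k+\zeta_{k+1})-|u_n|\to+\infty\quad\text{w.p.1.}$$
The process $(Z_n)$ does not involve $h_0$ and is independent of $\zeta_1$.

Choose increasing integers $n_j$ with $\mathbb P(\inf_{n\ge n_j}Z_n<j)\le2^{-j}$. Put $\ell_n=j$ on $[n_j,n_{j+1})$, and $\ell_n=0$ for $n<n_1$. Then $\Xi=\sup_n(\ell_n-Z_n)$ is finite w.p.1. Now choose $h_0$ with $\sup_{x\ge j}|h_0(x)|\le2^{-j}/n_{j+1}$ for all $j\ge1$, so that
$$C_0=\sum_n\gamma_{n+1}\sup_{x\ge\ell_n}|h_0(x)|<\infty .$$
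By (12),
$$x_n-|u_n|=\gamma_1\zeta_1+Z_n+\sum_{k=1}^{n-1}\gamma_{k+1}\bar h_k .$$
On the event $\{\gamma_1\zeta_1\ge\Xi+C_0\}$, which has positive probability, induction gives $x_n-|u_n|\ge\ell_n$ for every $n\ge1$. ∎

## 5. APPLICATION TO MAXIMUM LIKELIHOOD ESTIMATION

Let four sensors receive independent observations $X_{n,i}\sim\mathcal N(0,I_2)$. Sensor $i$ fits the regression model $\mathcal N(M_i(\theta),I_2)$, where $M_i:\mathbb R\to\mathbb R^2$ is a known curve. As in [2], the true law need not belong to the model. The scores and the KL divergence are
$$H_i(\theta;x)=M_i'(\theta)^T\big(x-M_i(\theta)\big),\qquad V(\theta)=\tfrac12\sum_i|M_i(\theta)|^2,\tag{16}$$
and $h=-V'/4$. The network is that of (11), with $\boldsymbol\theta_0=0$.

**Theorem 3** *Assume* **B2**. *In each of the following cases, there are curves $M_i$ for which (16) satisfies* **B3** *and* **B4** *and has the stated behavior.*

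*(i) If $a(1+4\alpha)\le1$: the KL divergence is $c_0+c_1\log(1+\theta^2)$ with $c_1>0$, and $x_n\to+\infty$ with positive probability.*

*(ii) If $\alpha\le1/4$, and $a<1$ or $\gamma_\star\ge1$: the KL divergence is $c_0+2\theta^2$, the centralized error $y_n/\sqrt{\gamma_n}$ has a Gaussian limit law, and $x_n/\sqrt{\gamma_n}$ does not converge to that law. If $\alpha<1/4$, then moreover $\liminf\gamma_n^{-2\alpha}x_n>0$ with positive probability.*

*Proof.* We first realize cases II and III of Section 4.2 in the form (16). Put $U(\theta)=-\int_0^\theta h$. In both cases, $h^2\le2U$.

The primitives of $P=\lambda^{1+\alpha}(-\cos\varphi)'$ and $Q=\lambda^{1+\alpha}(\sin\varphi)'$ are bounded. This follows by integration by parts, since $\lambda^{1+\alpha}$ is bounded and monotone. For a large constant $C$, the functions
$$R_i(\theta)=\Big(C+2U(\theta)-2\int_0^\theta g_i\Big)^{1/2}$$
therefore satisfy $R_i\ge1$, $R_iR_i'=-(h+g_i)$ and $|R_i'|\le\sqrt2$. Define
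$$M_i=R_i\,(\cos\vartheta_i,\sin\vartheta_i)^T,\qquad\vartheta_i'=\frac{\sqrt{4-(R_i')^2}}{R_i}.$$
Then $|M_i'|=2$ and $-M_i'^TM_i=h+g_i$. The function $R_i'$ is bounded and $\alpha$-Hölder, and $\vartheta_i$ is Lipschitz. So $\sigma_i=M_i'^T$ is $\alpha$-Hölder, with $\sigma_i\sigma_i^T=4$.

Thus (16) is a model of Section 4.1. Since $\sum_ig_i=0$, its KL divergence is $V=2C+4U$, which has the stated form and satisfies **B4**. Part (i) is now case II of Lemma 4.

For (ii), take case III. The centralized algorithm is the linear recursion $y_n=(1-\gamma_n)y_{n-1}+\gamma_n\zeta^c_n$, with $\zeta_n^c$ i.i.d. standard Gaussian. Put $\varrho=0$ if $a<1$, and $\varrho=1/(2\gamma_\star)$ if $a=1$. The recursion for the variance shows that $y_n/\sqrt{\gamma_n}$ converges in law to
$$Y\sim\mathcal N\Big(0,\frac1{2(1-\varrho)}\Big).$$
For $\alpha<1/4$, Lemma 4 gives both claims, since $\gamma_n^{2\alpha}/\sqrt{\gamma_n}\to\infty$.

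It remains to treat $\alpha=1/4$. Take $c=1$, so that $\lambda(x)=x^2$ on $[0,1]$. Suppose that $x_n/\sqrt{\gamma_n}$ converges in law to $Y$. Then so does $t_n=\hat x_n/\sqrt{\gamma_n}$. Here $\bar h_n=-x_n$ and $\sqrt{\gamma_n/\gamma_{n+1}}=1+(\varrho+o(1))\gamma_n$, so (13) gives
$$t_{n+1}-t_n=\gamma_n\Big(-(1-\varrho+o(1))\,t_n+(1+o(1))\frac{D_n}{\sqrt{\gamma_n}}+O(\sqrt{\gamma_n})\Big)+\sqrt{\gamma_{n+1}}\,(\zeta_{n+1}+\chi_{n+1}).$$
The variables $b_n$, $D_n$ and $\chi_n$ tend to zero in $L^3$. So does $x_n$, by (12). Hence $(t_{n+1}-t_n)/\sqrt{\gamma_n}-\zeta_{n+1}\to0$ in $L^3$.

Let $\psi$ be smooth, nondecreasing and nonconstant, with $\psi'$ supported in $[0.8,1.2]$. Taylor's formula yields
$$\frac{\mathbb E\psi(t_{n+1})-\mathbb E\psi(t_n)}{\gamma_n}=\mathbb E\Big[\tfrac12\psi''(t_n)-(1-\varrho)t_n\psi'(t_n)\Big]+(1+o(1))\,\mathbb E\Big[\psi'(t_n)\frac{D_n}{\sqrt{\gamma_n}}\Big]+o(1).$$
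The first expectation on the right tends to zero, by Gaussian integration by parts for $Y$.

For large $n$, the condition $\psi'(t_n)\ne0$ implies $\lambda(x_n)\in[\gamma_n/2,2\gamma_n]$. Also, $|D_n|\le1$ and $\mathbb P(|u_n|>\sqrt{\gamma_n})\lesssim\gamma_n$. By Lemma 3, the lower limit of the second expectation is at least $\kappa\,\mathbb E\psi'(Y)>0$. Since $\sum\gamma_n=\infty$, we obtain $\mathbb E\psi(t_n)\to\infty$. This is impossible, because $\psi$ is bounded. ∎

Theorems 2 and 3(i) show that both step-size conditions of Theorem 1 are necessary over the class considered, including at the boundary. Theorem 3(ii) shows that the rate in Theorem 1(iii) is attained for $\alpha<1/4$, and that the centralized limit law is guaranteed exactly when $\alpha>1/4$.

**Comments on the network.** Theorem 1 holds for every network satisfying **B1**. The counterexamples use the nonsymmetric matrix (11), so the thresholds are exact over the class **B1** as a whole. We do not settle whether they can be lowered for symmetric pairwise gossip.
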